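\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem*{examples}{Examples}

\newcommand{\cX}{\mathcal{X}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\bI}{\mathbb{I}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\DIS}{\mathrm{DIS}}

\title{\textbf{The Gap Between Joint and Staged Learning to Defer:\\ A Correction and a Short Proof}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A classifier that can defer to a human may be trained together with its rejector or before it. Charusaie, Mozannar, Sontag and Samadi (2022) state that the minimax gap between these procedures lies between $1/(d+1)$ and $k/d$, where $d$ and $k$ are the VC dimensions of the classifier and rejector classes. We show that the lower bound is false as stated: the minimax gap is zero. We then prove both bounds under a mild nondegeneracy assumption, which the original argument uses tacitly in a stronger form. The upper bound takes a few lines in place of five lemmas, and improves from $k/d$ to $k/(d+k)$ for the same classes. The corrected minimax gap is exactly $1/(d+1)$.
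\end{abstract}

\section{Introduction}

How much is lost by training a classifier without regard to the human who will share its work? In \emph{expert deferral}, a rejector sends each input either to a classifier or to a human. \emph{Joint learning} chooses the classifier and the rejector together. \emph{Staged learning} first commits to the classifier of least average error, and so may spend capacity on inputs that the human will handle.

Theorem 1 of \cite{CMSS22} quantifies this loss. Let $\Delta(d,k)$ be the excess loss of staged learning on the worst distribution, for the best classifier and rejector classes of VC dimensions $d$ and $k$. The theorem asserts that
\begin{equation}\label{eq:claim}
\frac{1}{d+1}\le \Delta(d,k)\le \frac{k}{d}.
\end{equation}
The left inequality is false, so \eqref{eq:claim} cannot be proved exactly as printed. We prove the right inequality as printed, and the left one under two conditions, neither of which can be dropped. The results are stated in Section~\ref{sec:gap}, and their proofs use no outside results. Our contributions are:
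\begin{itemize}
\item \textbf{A short proof of a stronger upper bound:} we splice the staged and joint classifiers and discard the least likely points. This gives $k/(d+k)$ for the classes used in \cite{CMSS22}.
\item \textbf{A correction of the lower bound:} the same argument gives $\Delta(d,k)=0$. The bound $1/(d+1)$ does hold whenever the classifiers vary on more than $d$ points and the rejectors separate points.
\item \textbf{The exact minimax gap:} over classes with these two properties, it equals $1/(d+1)$.
\end{itemize}

\section{Related Work}

Learning to defer was formulated in \cite{MPZ18}. A staged method appears in \cite{RBC19}, and joint methods appear in \cite{MS20,WHK20}. For differentiable models, \cite{ODGR21} gives a gradient condition under which the staged classifier is suboptimal. In the other direction, staged learning is optimal when the class contains a Bayes classifier \cite[Lemmas 6 and 7]{CMSS22}; see \cite{LLSW23} for the analogue in rejection learning. Our counterexample is an instance of this known principle, applied to a class that can be optimized point by point.

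The closest work is Appendix A of \cite{CMSS22}, and we know of no other argument for \eqref{eq:claim} or earlier correction of it. Its upper bound reduces to atomic measures, conditions on not deferring, compares classes of dimensions $d$ and $d-k$, computes their optimal risks, and ends with an averaging inequality. We borrow its classes of sparse functions, the idea of splicing two classifiers along a rejector (its Lemma 3), and the averaging (its Lemma 5). The difference is that we let the splice leave the class and trim it afterwards. This removes the reduction, the conditioning, the auxiliary class and the computation of optimal risks.

Our lower bound adapts the perturbed uniform distribution of \cite{CMSS22}. We place it on a minimal unrealizable sample. Such samples are the \emph{hollow stars} of \cite{BHMZ20}, where they give lower bounds for proper learning.

\section{Problem Setting}

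Let $\mu$ be the joint law of an input $X\in\cX$, a label $Y\in\{0,1\}$ and an expert prediction $M\in\{0,1\}$. Singletons of $\cX$ are measurable. Classifiers $h\in\cH$ and rejectors $r\in\cR$ are measurable maps $\cX\to\{0,1\}$, and we identify each with the set on which it equals $1$. The classification error and the deferral loss are
\[
\err(h)=\Pr(h(X)\ne Y),\qquad
L(h,r)=\bE\big[\bI_{h(X)\ne Y}\bI_{r(X)=0}+\bI_{M\ne Y}\bI_{r(X)=1}\big].
\]
We write $d(\cdot)$ for VC dimension, and $\DIS(\cH)$ for the set of points at which some two members of $\cH$ disagree. For $T\subseteq\cX$ with $|T|\ge j$, let
\[
\cH_j(T)=\{h\subseteq T: |h|\le j\}.
\]
This class has VC dimension $j$: it shatters each $j$-point subset of $T$, and none of its members contains $j+1$ points.

\section{Staged Versus Joint Learning}\label{sec:gap}

\subsection{Model Complexity Gap}

\paragraph{The two procedures.} Joint learning returns a minimizer $(h^*,r^*)$ of $L$ over $\cH\times\cR$. Staged learning returns a minimizer $\hat h$ of $\err$ over $\cH$, followed by a minimizer $\hat r$ of $L(\hat h,\cdot)$ over $\cR$. As in \cite{CMSS22}, set
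\[
G(\cH,\cR)=\sup_\mu\big[L(\hat h,\hat r)-L(h^*,r^*)\big]\ge0,
\qquad
\Delta(d,k)=\inf_{d(\cH)=d,\ d(\cR)=k}G(\cH,\cR).
\]
The supremum is over laws for which the minimizers exist, which include all finitely supported laws. Our results hold however ties are broken.

\begin{assumption}[Nondegeneracy]\label{ass}
\leavevmode
\begin{enumerate}
\item[(i)] $|\DIS(\cH)|>d(\cH)$.
\item[(ii)] $\cR$ separates points: for all $u\ne v$ in $\cX$, some $r\in\cR$ has $r(u)\ne r(v)$.
\end{enumerate}
\end{assumption}

A member of $\cH$ is determined by its values on $\DIS(\cH)$. Hence (i) holds whenever $|\cH|>2^{d(\cH)}$, and in particular for every infinite class of finite VC dimension. Condition (ii) holds, for example, for thresholds, half-spaces and $\cH_k(\cX)$ with $k\ge1$. Let $\Delta^\circ(d,k)$ be the infimum above restricted to pairs that satisfy Assumption~\ref{ass}.

\begin{theorem}\label{thm}
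Let $d\ge1$ and $k\ge0$ be integers with $|\cX|\ge\max\{d,k\}$.
\begin{enumerate}
\item[(a)] If $d(\cH)=d$ and $(\cH,\cR)$ satisfies Assumption~\ref{ass}, then $G(\cH,\cR)\ge 1/(d+1)$.
\item[(b)] For every $T\subseteq\cX$ with $|T|\ge d$,
\[
G\big(\cH_d(T),\cH_k(\cX)\big)\le 1-\frac{d}{\min\{|T|,\,d+k\}}.
\]
\end{enumerate}
Consequently $\Delta(d,k)=0$, and if $k\ge1$ and $|\cX|>d$, then
\[
\frac1{d+1}=\Delta^\circ(d,k)\le\frac{k}{d+k}<\frac kd.
\]
\end{theorem}

Appendix~\ref{app:thm} contains the proof. Three choices of $T$ show how part (b) bears on \eqref{eq:claim}.

\begin{examples}
(1) If $|T|=d$, the gap is $0$, which refutes the lower bound in \eqref{eq:claim}. The class consists of all subsets of $T$. The staged classifier therefore makes the best available prediction at each point separately, and remains optimal whichever points are deferred.

(2) If $|T|=d+1$ and $k\ge1$, Assumption~\ref{ass} holds and the two bounds meet at $1/(d+1)$.

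(3) If $T=\cX$, we obtain the pair for which \cite{CMSS22} derives the bound $k/d$. Its gap is at most $k/(d+k)$.
\end{examples}

\subsection{Necessity of the Assumption}

\paragraph{The original argument.} The proof of the lower bound in \cite{CMSS22} picks $d+1$ arbitrary points. It then takes for granted that $\cH$ can fit any $d$ of them, and that $\cR$ shatters a prescribed pair. VC dimension guarantees only that \emph{some} set of the given size is shattered.

Suppose that one instead reads the dimensions as requiring \emph{every} set of that size to be shattered, with $|\cX|>d$ and $k\ge2$ as in that argument. Then Assumption~\ref{ass} holds, and the pair in Example (3) is admissible. So Theorem~\ref{thm} proves both inequalities of \eqref{eq:claim} under this reading too.

\paragraph{Degenerate classes.} Each half of the assumption is needed.

\begin{proposition}\label{prop}
Let $1\le d<|\cX|$ be an integer.
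\begin{enumerate}
\item[(a)] If $d(\cH)=d$ and $\cH$ violates (i), then $G(\cH,\cR)=0$ for every $\cR$.
\item[(b)] If $\cR$ violates (ii), then $G(\cH,\cR)=0$ for some $\cH$ with $d(\cH)=d$ that satisfies (i).
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:prop}. Thus, when the rejectors separate points, the lower bound $1/(d+1)$ holds for exactly the classes that satisfy (i), and all other classes have gap zero.

\section{Discussion}

For nondegenerate classes, the minimax gap does not depend on the dimension of the rejector class. This is a statement about the most favorable classes, and others can have a much larger gap. For half-spaces in $\mathbb{R}^p$, three collinear points labeled $1,0,1$ form a minimal unrealizable sample. The proof of Theorem~\ref{thm}(a) then gives a gap of at least $1/3$ for every $p$ and every $\cR$ that separates points. A large VC dimension alone therefore does not make staged learning nearly optimal.

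\begin{thebibliography}{BHMZ20}

\bibitem[BHMZ20]{BHMZ20}
Olivier Bousquet, Steve Hanneke, Shay Moran, and Nikita Zhivotovskiy.
Proper learning, Helly number, and an optimal SVM bound.
In \emph{Conference on Learning Theory}, 2020. arXiv:2005.11818.

\bibitem[CMSS22]{CMSS22}
Mohammad-Amin Charusaie, Hussein Mozannar, David Sontag, and Samira Samadi.
Sample efficient learning of predictors that complement humans.
In \emph{International Conference on Machine Learning}, PMLR 162:2972--3005, 2022. arXiv:2207.09584.

\bibitem[LLSW23]{LLSW23}
Xiaocheng Li, Shang Liu, Chunlin Sun, and Hanzhao Wang.
When no-rejection learning is consistent for regression with rejection.
arXiv:2307.02932, 2023.

\bibitem[MPZ18]{MPZ18}
David Madras, Toni Pitassi, and Richard Zemel.
Predict responsibly: Improving fairness and accuracy by learning to defer.
In \emph{Advances in Neural Information Processing Systems}, 2018.

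\bibitem[MS20]{MS20}
Hussein Mozannar and David Sontag.
Consistent estimators for learning to defer to an expert.
In \emph{International Conference on Machine Learning}, PMLR 119:7076--7087, 2020.

\bibitem[ODGR21]{ODGR21}
Nastaran Okati, Abir De, and Manuel Gomez-Rodriguez.
Differentiable learning under triage.
arXiv:2103.08902, 2021.

\bibitem[RBC$^+$19]{RBC19}
Maithra Raghu, Katy Blumer, Greg Corrado, Jon Kleinberg, Ziad Obermeyer, and Sendhil Mullainathan.
The algorithmic automation problem: Prediction, triage, and human effort.
arXiv:1903.12220, 2019.

\bibitem[WHK20]{WHK20}
Bryan Wilder, Eric Horvitz, and Ece Kamar.
Learning to complement humans.
arXiv:2005.00582, 2020.

\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm}}\label{app:thm}

We need one lemma, which bounds the gap by the distance from a spliced classifier to the class. The two bounds are then proved in turn.

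\begin{lemma}\label{lem}
Fix $\cH$, $\cR$ and $\mu$, and let $g=(\hat h\cap r^*)\cup(h^*\setminus r^*)$. For every $g'\in\cH$,
\[
L(\hat h,\hat r)-L(h^*,r^*)\le\Pr\big(g'(X)\ne g(X)\big).
\]
\end{lemma}

\begin{proof}
The function $g$ equals $\hat h$ where $r^*=1$ and equals $h^*$ where $r^*=0$. Using first the optimality of $\hat r$ and then that of $\hat h$, we get
\begin{align*}
L(\hat h,\hat r)-L(h^*,r^*)
&\le L(\hat h,r^*)-L(h^*,r^*)
=\bE\big[\bI_{r^*(X)=0}\big(\bI_{\hat h(X)\ne Y}-\bI_{h^*(X)\ne Y}\big)\big]\\
&=\err(\hat h)-\err(g)
\le\err(g')-\err(g)
\le\Pr\big(g'(X)\ne g(X)\big).\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm}]
\leavevmode

\medskip\noindent
$\bullet$ \textbf{Lower bound (a).} By (i), we can choose $d+1$ points of $\DIS(\cH)$. They are not shattered, so they have a labeling $y$ that no member of $\cH$ fits. Let $S$ be a minimal subset of them on which no member of $\cH$ fits $y$, and let $n=|S|$. A single point of $\DIS(\cH)$ can be given either label, so $2\le n\le d+1$. By minimality, for each $x\in S$ there is $h_x\in\cH$ whose only mistake on $S$ is at $x$. By (ii), there are $r\in\cR$ and $a,b\in S$ with $r(a)=1$ and $r(b)=0$.

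Fix $0<t<1/n$. Give $b$ probability $t$, and give each other point of $S$ probability $(1-t)/(n-1)>t$. Let $Y=y(X)$, and let the expert be wrong at $b$ and right elsewhere.

The classifier $h_a$ errs only at $a$, which $r$ defers. The expert errs only at $b$, which $r$ does not defer. Hence $L(h^*,r^*)=L(h_a,r)=0$.

On the other hand, $\err(\hat h)\le\err(h_b)=t$. So $\hat h$ is right on $S\setminus\{b\}$, and therefore wrong at $b$. The expert is also wrong there, so $L(\hat h,\hat r)\ge t$. Letting $t\uparrow1/n$ gives $G(\cH,\cR)\ge1/n\ge1/(d+1)$.

\medskip\noindent
$\bullet$ \textbf{Upper bound (b).} Fix $\mu$. The set $g$ of Lemma~\ref{lem} lies in $T$ and in $h^*\cup r^*$, so $m=|g|\le\min\{|T|,d+k\}$. If $m\le d$, take $g'=g$, and the lemma gives gap $0$. Otherwise let $g'\in\cH_d(T)$ consist of the $d$ most probable points of $g$. The mean probability of the $m-d$ discarded points is at most that of all $m$ points, which is at most $1/m$. The lemma gives
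\[
L(\hat h,\hat r)-L(h^*,r^*)\le\Pr(X\in g\setminus g')\le\frac{m-d}{m}\le1-\frac{d}{\min\{|T|,d+k\}}.
\]

\medskip\noindent
$\bullet$ \textbf{Minimax values.} Part (b) with $|T|=d$ gives $\Delta(d,k)=0$. If $k\ge1$ and $|\cX|>d$, take $|T|=d+1$. Then $\DIS(\cH_d(T))=T$ and $\cH_k(\cX)$ contains every singleton, so Assumption~\ref{ass} holds. Part (b) gives $\Delta^\circ(d,k)\le1/(d+1)$, and part (a) gives the reverse inequality. Finally, $1/(d+1)\le k/(d+k)<k/d$ because $k\ge1$.
\end{proof}

\section{Proof of Proposition~\ref{prop}}\label{app:prop}

By Lemma~\ref{lem} with $g'=g$, it suffices in each case to show that the splice $g$ always lies in $\cH$.

\medskip\noindent
$\bullet$ \textbf{Part (a).} A shattered set of size $d$ lies in $\DIS(\cH)$, and equals it because $|\DIS(\cH)|\le d$. Hence some member of $\cH$ agrees with $g$ on $\DIS(\cH)$. Outside this set, $g$ agrees with every member of $\cH$. So $g\in\cH$.

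\medskip\noindent
$\bullet$ \textbf{Part (b).} Let $u\ne v$ satisfy $r(u)=r(v)$ for all $r\in\cR$. Choose a set $T$ of $d+1$ points containing $u$ and $v$, and let $\cH=\{h\subseteq T: h(u)=h(v)\}$. This class has $2^d$ members and shatters $T\setminus\{v\}$, so $d(\cH)=d$. It satisfies (i) because $\DIS(\cH)=T$. Since $r^*(u)=r^*(v)$, the splice $g\subseteq T$ copies the same member of $\cH$ at $u$ and at $v$. Thus $g(u)=g(v)$, and $g\in\cH$. \qed

\end{document}
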